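\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\title{When is the DAGAR parameter a correlation?\\ Exact orderings and Gibbs samplers on trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The directed acyclic graph auto-regressive (DAGAR) model for areal data is derived by treating each region and its earlier neighbors as an AR(1) process on a star, with parameter $\rho$. For suitable orderings of trees and rectangular grids, the model is known to have unit variances and neighbor correlation $\rho$. We characterize all ordered connected graphs on which the assumed star covariances are the true ones for every $\rho$. They are those in which each region can be reached by a Gibbs sampler running on a subtree of the graph, a combinatorial condition that can be checked in polynomial time. The same condition is equivalent to unit variances and neighbor correlation $\rho$ when each region has at most three earlier neighbors, or when no two regions have three common neighbors. An example shows that some such restriction is needed. A connected set of pixels with rook adjacency has an ordering with these properties if and only if it has no holes, and a graph with an odd cycle never has one. Deciding whether some ordering satisfies the condition is NP-complete. Finally, for a class of orderings that includes coordinate sweeps, most variances on the triangular and queen lattices grow exponentially with the width of the map once $\rho$ exceeds $1/2$ and $1/3$ respectively. Both thresholds are sharp.

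\vskip 5mm
\noindent\textbf{Keywords:} Areal data, Directed acyclic graphs, Gibbs sampler, Median graphs, Spatial autoregression
\end{abstract}

\section{Introduction}\label{sec:intro}

Disease counts and other regional data are usually analyzed with one Gaussian random effect per region. Dependence among the effects is specified through the graph that joins bordering regions, and its strength is controlled by a parameter $\rho$. To elicit a prior for $\rho$, or to report an estimate of it, one needs to know what it measures. For conditional autoregressions \citep{besag74} and their simultaneous counterparts, the answer is complicated. \citet{wall04} documented how far the neighbor correlations can be from $\rho$, and \citet{assun09} and \citet{mart12} traced this behavior to the structure of the whole graph.

\citet{dagar} introduced the directed acyclic graph auto-regressive (DAGAR) model in response. They order the regions and regress each effect on its earlier neighbors. The regression coefficients and the residual variance are computed as if the region and these neighbors formed an AR(1) process on a star. The resulting precision matrix is sparse and positive definite, and the construction has since been extended to several diseases \citep{gao22}; see \citet{datta21} for a review. The interpretation of $\rho$ rests on two theorems of \citet{dagar}. On a tree ordered outward from a root, and on a rectangular grid ordered along diagonals, all variances equal one and all neighbor correlations equal $\rho$. For irregular graphs they give numerical evidence.

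The grid result has relatives in the theory of unilateral fields \citep{pickard80,tory92} and of probabilistic cellular automata. In particular, \citet{casse15} and \citet{casse16} characterize update rules on a line that preserve a Markov chain along a zigzag path, and the latter paper treats the Gaussian rule with its invariant AR(1) process. These works fix the lattice and ask which conditional distributions behave well. The DAGAR model fixes the conditional distributions and applies them to every graph, so it raises the opposite question. On which graphs, and under which orderings, are the star covariances used to derive the model true of the model itself? We are not aware of an earlier treatment of this question.

We answer it for all finite connected graphs. The DAGAR conditional distribution with $n$ earlier neighbors is also the full conditional distribution at a vertex of degree $n$ in an AR(1) process on any tree. Adding a region can therefore be read as a Gibbs update on a tree, and such updates preserve the AR(1) law. On a path this is the zigzag invariance just mentioned. Our main result, Theorem~\ref{th:main}, is that there is no other way for the star covariances to be correct. The proof uses an inequality between covariance and graph distance, whose equality case allows the sampler to be reconstructed backwards.

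We then compare this property with the weaker requirement of unit variances and neighbor correlation $\rho$, and study when a good ordering exists. The known examples extend to all cube-free median graphs, including pixel maps of any shape without holes, while the general existence problem is NP-complete. Any map with three mutually adjacent regions falls outside the class, whatever the ordering. We give the leading error in the average neighbor correlation for small $\rho$, and show that on several common lattices the variances under a coordinate ordering can be exponentially large.

\section{Model}\label{sec:model}

\subsection{Calibrated and exact orderings}\label{sec:def}

Let $\calG=(V,E)$ be a connected simple graph with $k\geq 2$ vertices. We write $i\sim j$ for adjacency and $d_{ij}$ for shortest path distance. An ordering identifies $V$ with $\{1,\ldots,k\}$. The \emph{parents} of $i$ are the members of $N(i)=\{j<i: j\sim i\}$, and $n_{<i}=|N(i)|$. For $0<\rho<1$, the DAGAR model with unit scale is
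\begin{equation}\label{eq:model}
w_i=b_i\sum_{p\in N(i)}w_p+\epsilon_i,\qquad
b_i=\frac{\rho}{1+(n_{<i}-1)\rho^2},\qquad
\tau_i=\frac{1+(n_{<i}-1)\rho^2}{1-\rho^2},
\end{equation}
where the $\epsilon_i$ are independent centered Gaussian variables with variances $1/\tau_i$. Let $B$ have entries $b_iI(j\in N(i))$ and let $F=\mathrm{diag}(\tau_i)$. The covariance matrix of $w$ is $C=(I-B)^{-1}F^{-1}(I-B)^{-\top}$.

We call the ordering \emph{calibrated} if, for every $\rho\in(0,1)$,
\[
C_{ii}=1\ \text{ for all } i,\qquad C_{ij}=\rho\ \text{ for all } i\sim j .
\]
This is the property that \citet{dagar} establish for trees and grids. We call the ordering \emph{exact} if, in addition, $C_{pq}=\rho^2$ for every $\rho$ whenever $p$ and $q$ are distinct parents of the same vertex. Exactness says that each $(w_i,w_{N(i)})$ has the star covariance from which (\ref{eq:model}) was derived.

Since $n_{<i}b_i\rho+1/\tau_i=1$, taking covariances in (\ref{eq:model}) gives
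\begin{align}
C_{ij}&=b_i\sum_{p\in N(i)}C_{pj}\qquad (j<i),\label{eq:off}\\
C_{ii}-1&=b_i\sum_{p\in N(i)}(C_{ip}-\rho).\label{eq:diag}
\end{align}
We will also make repeated use of the identity
\begin{equation}\label{eq:key}
b_i\left\{\rho^{d-1}+(n_{<i}-1)\rho^{d+1}\right\}=\rho^{d}.
\end{equation}

Let $\calG_i$ be the subgraph induced by $\{1,\ldots,i\}$. The ordering is \emph{distance-preserving} if distances in every $\calG_i$ agree with those in $\calG$. Such orderings, read in reverse, were introduced by \citet{chepoi98}. Our first result says that under them the model can err in only one direction. Proofs of all the theorems are in Appendix~\ref{sec:proofs}.

\begin{theorem}\label{th:lower}
Let the ordering be distance-preserving and fix $\rho\in(0,1)$. Then $C_{ij}\geq\rho^{d_{ij}}$ for all $i$ and $j$. For $j<i$, equality holds if and only if exactly one parent of $i$ is at distance $d_{ij}-1$ from $j$, all the other parents are at distance $d_{ij}+1$ from $j$, and $C_{pj}=\rho^{d_{pj}}$ for every $p\in N(i)$.
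\end{theorem}

In particular, all variances are at least one. The equality condition says that, seen from $j$, the parents of $i$ are arranged like the neighbors of a vertex in a tree.

\subsection{Gibbs samplers on trees}\label{sec:gibbs}

A \emph{run} is a finite sequence of trees in $\calG$, not necessarily induced, that starts with the single vertex $1$. Each tree is obtained from the previous tree $T$ by one of three moves, in which $i$ must be larger than every vertex used so far.
\begin{itemize}
\item \emph{Grow.} If $N(i)=\{j\}$ with $j\in T$, attach $i$ to $j$ as a leaf.
\item \emph{Swap.} If $n_{<i}\geq2$ and $N(i)$ is the set of all neighbors in $T$ of some $j\in T$, replace $j$ by $i$.
\item \emph{Prune.} Delete a vertex of degree one from $T$.
\end{itemize}
A vertex is \emph{reachable} if it appears in some run. Different vertices may need different runs. In probabilistic terms, growing extends an AR(1) process by one step, swapping is a single-site Gibbs update, and pruning is marginalization.

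\begin{theorem}\label{th:main}
For any ordering of a connected graph, the following are equivalent.
\begin{enumerate}
\item[(a)] The ordering is exact.
\item[(b)] The ordering is distance-preserving, and for at least one $\rho\in(0,1)$ all variances equal one.
\item[(c)] Every vertex is reachable.
\end{enumerate}
These conditions can be tested with $O(k|E|)$ integer operations.
\end{theorem}

Theorem~\ref{th:main} accounts for both known examples. A tree ordered outward from a root needs only growing. On the diagonally ordered grid, one grows two sides of a rectangle from its corner and moves the resulting path across the rectangle by swaps. The theorem also supplies exact orderings with arbitrarily many parents. Take any finite sequence of single-site updates on any tree, and give each newly drawn value its own vertex, joined to the values on which it was conditioned. Listing the original tree outward from a root, followed by the updates, gives an exact ordering.

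Part (b) shows that a distance-preserving ordering cannot be homoskedastic at an isolated value of $\rho$. Either all variances are one for every $\rho$, or for every $\rho$ some variance exceeds $C_{11}=1$.

\subsection{Interpretation of $\rho$}\label{sec:rho}

To read $\rho$ as the neighbor correlation of a process with unit variances, one needs only calibration. The next result compares this with exactness. We call $\calG$ \emph{$K_{2,3}$-free} if no two vertices have three common neighbors. All subgraphs of the nearest-neighbor lattices $\mathbb Z^D$ are $K_{2,3}$-free.

\begin{theorem}\label{th:cal}
\begin{enumerate}
\item[(a)] If $\calG$ has a calibrated ordering, then $\calG$ is bipartite.
\item[(b)] A calibrated ordering is exact if it is distance-preserving, or if $n_{<i}\leq3$ for all $i$, or if $\calG$ is $K_{2,3}$-free.
\item[(c)] There is a graph on $14$ vertices with an ordering that is calibrated but not exact, and has $\max_i n_{<i}=4$.
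\end{enumerate}
\end{theorem}

Under any of the hypotheses in (b), reachability therefore characterizes calibration as well. Part (a) needs no such hypothesis. It rules out every ordering of the contiguous United States, for instance, since California, Nevada and Oregon border one another. In the example of part (c), the covariances among four parents are all different from $\rho^2$, but the errors cancel identically in $\rho$.

\subsection{Choice of ordering}\label{sec:order}

We next ask whether a given graph has a good ordering. Natural candidates are the \emph{breadth-first} orderings, those for which $d_{1i}$ is non-decreasing in $i$. For these, reachability reduces to a local test.

\begin{theorem}\label{th:bfs}
A breadth-first ordering is exact if and only if $\calG$ is bipartite and the following hold whenever $x$ and $y$ are distinct parents of the same vertex.
\begin{enumerate}
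\item[(i)] The vertices $x$ and $y$ have exactly one common parent $v$.
\item[(ii)] If $p\in N(x)\setminus\{v\}$ and $q\in N(y)\setminus\{v\}$, then $p$, $v$ and $q$ have no common parent.
\end{enumerate}
\end{theorem}

A graph is a \emph{median graph} if any three vertices have a unique median, that is, a unique vertex lying on a shortest path between each two of them. Trees, grids and Cartesian products of trees are examples. By a \emph{pixel map} we mean a finite connected induced subgraph of $\mathbb Z^2$ with rook adjacency. It has \emph{no holes} if every bounded face of its drawing in the plane is a unit square.

\begin{theorem}\label{th:median}
A median graph has a calibrated ordering if and only if it does not contain the three-dimensional cube as a subgraph. A pixel map has a calibrated ordering if and only if it has no holes. In both cases, if there is a calibrated ordering, then every breadth-first ordering from every starting vertex is exact.
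\end{theorem}

The grid theorem of \citet{dagar} is the case of a rectangle ordered from a corner. Theorem~\ref{th:median} shows that the outline of a pixel map is immaterial, provided that the pixels are sorted by their graph distance from one of them. On the other hand, deleting one pixel from the middle of a large rectangle leaves no calibrated ordering at all.

No comparably simple description can be expected for all graphs.

\begin{theorem}\label{th:np}
Deciding whether a connected graph has an exact ordering is NP-complete. It remains NP-complete for bipartite $K_{2,3}$-free graphs, where it is the same as deciding whether there is a calibrated ordering.
\end{theorem}

\citet{coudert18} proved NP-completeness for the existence of a distance-preserving ordering. That property is necessary for exactness but not sufficient, and our reduction does not use their result.

\section{Departures from calibration}\label{sec:depart}

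\subsection{Maps with triangles}\label{sec:tri}

\citet{dagar} assess the interpretation of $\rho$ on irregular graphs through the average $c(\rho)$ of the correlations over all neighbor pairs. Its first correction term does not depend on the ordering.

\begin{theorem}\label{th:tri}
Let $\calG$ have $n_\triangle$ triangles and maximum degree $\Delta$. For every ordering, as $\rho\to0$,
\[
c(\rho)=\rho+\frac{2n_\triangle}{|E|}\,\rho^2+O(\rho^3),
\]
where the implied constant depends only on $\Delta$.
\end{theorem}

A large triangulated planar map with few boundary regions has about $2k$ triangular faces and $3k$ edges. The coefficient of $\rho^2$ is then about $4/3$ or more, and reordering the regions cannot reduce it.

\subsection{Regular lattices}\label{sec:lattice}

For larger $\rho$, errors can accumulate. At a vertex with $m$ parents, the regression weights in (\ref{eq:model}) sum to
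\begin{equation}\label{eq:lambda}
\lambda=\frac{m\rho}{1+(m-1)\rho^2}=1+\frac{(1-\rho)\{(m-1)\rho-1\}}{1+(m-1)\rho^2},
\end{equation}
which exceeds one when $(m-1)\rho>1$. This alone does not imply instability, since exact orderings can have many parents. For translation-invariant unilateral autoregressions, however, the role of the sum of the weights is classical \citep[see, e.g.,][]{basu93}. We show that on lattices it is decisive for a large class of orderings, which need not be translation-invariant.

Fix $m\geq2$ pairwise non-parallel vectors $g_1,\ldots,g_m\in\mathbb Z^D$ that include the coordinate vectors. Let $V=\{1,\ldots,L\}^D$, with $x\sim y$ when $x-y=\pm g_r$ for some $r$. Call an ordering a \emph{sweep} if no vertex $x$ has both $x+g_r$ and $x-g_r$ as parents for any $r$. Sorting by a linear function of the coordinates, with ties broken lexicographically, gives a sweep. So does sorting by Euclidean distance from a point.

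\begin{theorem}\label{th:explode}
Let $\lambda$ be as in (\ref{eq:lambda}).
\begin{enumerate}
\item[(a)] If $\rho<1/(m-1)$, then for every $L$ and every sweep, all variances are at most $1/(1-\lambda^2)$.
\item[(b)] If $1/(m-1)<\rho<1$ and $0<\delta<1$, there is a $\gamma>0$ such that, for all large $L$ and every sweep, at least $(1-\delta)L^D$ vertices have variance at least $e^{\gamma L}$.
\end{enumerate}
\end{theorem}

The rook grid has $m=2$ and is stable for all $\rho$. A map of hexagons, whose graph is the triangular lattice, has $m=3$ and threshold $1/2$, as does a three-dimensional image with six neighbors per voxel. The queen grid has $m=4$ and threshold $1/3$. Under a uniform prior for $\rho$, two thirds of the prior mass on a swept queen grid therefore lies in the explosive range.

\section{Discussion}\label{sec:disc}

The star covariances behind the DAGAR model are correct exactly when the ordering is assembled from Gibbs updates on trees. For rook-adjacent pixel maps without holes, any breadth-first ordering achieves this. For maps with triangles no ordering does, and the implied variances and correlations should be computed before the parameters are interpreted. These conclusions concern the prior. They do not by themselves limit the accuracy of posterior smoothing.

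The sufficiency of reachability is not specific to Gaussian variables. Let $K$ be a positive transition matrix that is reversible with respect to $\mu$, and draw $w_i=a$ with probability proportional to $\mu(a)\prod_{p\in N(i)}K(a,w_p)$. The three moves preserve the law of the tree-indexed Markov chain, so under an exact ordering every neighbor pair has the law $\mu(a)K(a,a')$. Theorem~\ref{th:median} thus also yields categorical fields, in the spirit of \citet{pickard80}, on all cube-free median graphs.

We have not classified the calibrated orderings that fail to be exact, beyond the restrictions in Theorem~\ref{th:cal}. We also leave open the complexity of the existence problem for planar graphs, and the growth of the variances under coordinate orderings of irregular maps.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{th:lower}}

We have $C_{11}=1$. Suppose that the bound holds for all pairs of vertices smaller than $i$. Let $j<i$ and $d=d_{ij}$. Some shortest path from $i$ to $j$ lies in $\calG_i$, so some parent of $i$ is at distance $d-1$ from $j$. Every other parent is at distance at most $d+1$. By (\ref{eq:off}) and (\ref{eq:key}),
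\[
C_{ij}=b_i\sum_{p\in N(i)}C_{pj}\ \geq\ b_i\sum_{p\in N(i)}\rho^{d_{pj}}\ \geq\ b_i\left\{\rho^{d-1}+(n_{<i}-1)\rho^{d+1}\right\}=\rho^d .
\]
As $0<\rho<1$, both inequalities are equalities exactly under the stated conditions. In particular $C_{ip}\geq\rho$ for each parent $p$, and (\ref{eq:diag}) gives $C_{ii}\geq1$. This completes the induction. \qed

\subsection{Proof of Theorem \ref{th:main}}

We begin with two observations. Let $A=(a_{ij})$ be the adjacency matrix. For $i\neq j$, let $\nu_{ij}$ be the number of common neighbors of $i$ and $j$ that are smaller than $\max(i,j)$. Since $b_i=\rho+O(\rho^3)$ and $F=I+O(\rho^2)$, we have $C=I+\rho A+O(\rho^2)$. Substituting this in (\ref{eq:off}) gives, for any ordering,
\begin{equation}\label{eq:expand}
C_{ij}=a_{ij}\rho+\nu_{ij}\rho^2+O(\rho^3)\qquad(i\neq j).
\end{equation}

The second observation is a standard local criterion \citep[see][]{coudert18}. The ordering is distance-preserving if
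\begin{equation}\label{eq:local}
\nu_{pq}\geq1\ \text{ whenever $p$ and $q$ are distinct parents of the same vertex.}
\end{equation}
Indeed, a shortest path in $\calG_i$ that passes through $i$ enters and leaves by two parents, and can be rerouted through a common neighbor smaller than $i$. So distances in $\calG_{i-1}$ agree with those in $\calG_i$, and we descend from $\calG_k=\calG$.

Write $d_T$ for distance within a tree $T$.

\begin{lemma}\label{lem:run}
For any ordering, any tree $T$ of a run and any $\rho$, we have $C_{xy}=\rho^{d_T(x,y)}$ for all $x,y\in T$.
\end{lemma}

\begin{proof}
The claim holds for the first tree and survives pruning. Suppose that it holds for $T$ and that $i$ enters at the next move. Since $i$ exceeds all vertices of $T$, (\ref{eq:off}) applies. If $i$ is grown on $j$, then $C_{iy}=\rho C_{jy}$ for $y\in T$. If $i$ replaces $j$, take $y\in T\setminus\{j\}$ and put $d=d_T(j,y)$. One neighbor of $j$ in $T$ is at $T$-distance $d-1$ from $y$ and the others are at $T$-distance $d+1$, so $C_{iy}=\rho^d$ by (\ref{eq:key}). In both cases $C_{ip}=\rho$ for all $p\in N(i)$, and $C_{ii}=1$ by (\ref{eq:diag}).
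\end{proof}

For a fixed $\rho$, call a set $S\subseteq V$ \emph{tight} if $C_{xy}=\rho^{d_{xy}}$ for all $x,y\in S$.

\begin{lemma}\label{lem:tight}
Suppose that the ordering is distance-preserving and that all variances equal one at the fixed value $\rho$.
\begin{enumerate}
\item[(i)] Two distinct parents of a vertex are at distance two and form a tight pair.
\item[(ii)] The vertex set of any tree $T$ of a run is tight, and $d_T(x,y)=d_{xy}$ on it.
\item[(iii)] Every nonempty tight set $S$ is contained in the last tree of a run that uses no vertex larger than $\max S$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Theorem~\ref{th:lower}, the terms on the right of (\ref{eq:diag}) are non-negative. Hence $C_{ii}=1$ forces $C_{ip}=\rho$ for every parent $p$. Now apply the equality condition with $j=p$.

(ii) By Lemma~\ref{lem:run}, Theorem~\ref{th:lower} and the fact that $T$ is a subgraph of $\calG$,
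\[
\rho^{d_T(x,y)}=C_{xy}\geq\rho^{d_{xy}}\geq\rho^{d_T(x,y)} .
\]

(iii) We use induction on $i=\max S$, the case $i=1$ being trivial. Let $i>1$ and put
\[
S'=(S\setminus\{i\})\cup N(i).
\]
This set is nonempty because $\calG_i$ is connected. It is also tight. Pairs within $S\setminus\{i\}$ are tight by assumption, pairs within $N(i)$ by (i), and the remaining pairs by the equality condition of Theorem~\ref{th:lower}. By induction, some run using only vertices smaller than $i$ ends in a tree $T$ containing $S'$. After pruning, we may assume that $T$ is the smallest subtree containing $S'$.

If $n_{<i}=1$, we grow $i$ and are done. Otherwise, by (i) and (ii), the parents of $i$ are at mutual distance two in $T$. As $T$ is a tree, they have a common neighbor $j$ in $T$. Take $y\in S\setminus\{i\}$. If $y=j$, or if $y$ lay in a component of $T-j$ containing no parent of $i$, then all parents would be equidistant from $y$ in $T$, and hence in $\calG$. This contradicts the equality condition for the tight pair $\{i,y\}$.

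Therefore $j\notin S$, and every component of $T-j$ that meets $S'$ contains a parent of $i$. By minimality of $T$, every component meets $S'$. Each component contains exactly one neighbor of $j$ in $T$, so these neighbors are precisely $N(i)$. Swapping $j$ for $i$ gives a tree containing $S$.
\end{proof}

We can now prove the equivalences. If the ordering is exact, (\ref{eq:expand}) gives $\nu_{pq}=1$ for distinct parents $p,q$ of a vertex. So (\ref{eq:local}) holds, and (a) implies (b). Under (b), every singleton is tight, and Lemma~\ref{lem:tight}(iii) gives (c). Under (c), each $i>1$ enters some run, and at that moment it is adjacent in the tree to all its parents. Lemma~\ref{lem:run} then gives (a).

For the test, first compute all distances by breadth-first search. By induction on the distance, the ordering is distance-preserving if and only if, for all $j<i$, some parent of $i$ is at distance $d_{ij}-1$ from $j$. If it is, determine in increasing order of $i$ which pairs $j\leq i$ satisfy $C_{ij}=\rho^{d_{ij}}$. For $j<i$ we use Theorem~\ref{th:lower}. For $j=i$, equality holds if and only if it holds for all pairs $(i,p)$ with $p\in N(i)$. This decides (b). Each pair costs $O(1+n_{<i})$ operations, so the total is $O(k|E|)$. \qed

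\subsection{Proof of Theorem \ref{th:cal}}

If $p\in N(i)$ and $C_{pp}=1$, then (\ref{eq:off}) shows that $C_{ip}=\rho$ is equivalent to
\begin{equation}\label{eq:row}
\sum_{q\in N(i)\setminus\{p\}}C_{pq}=(n_{<i}-1)\rho^2 .
\end{equation}
For a calibrated ordering, (\ref{eq:row}) is therefore an identity of rational functions of $\rho$.

(a) On every edge, $\mathrm{var}(w_i-w_j)=2(1-\rho)$. Since $\calG$ is connected, $C_{i1}\to1$ as $\rho\to1$. So every $i>1$ has a parent, since otherwise $C_{i1}=0$. Induction in (\ref{eq:off}) then shows that all entries of $C$ are positive for $0<\rho<1$.

Suppose that $\calG_{i-1}$ has a proper coloring $\sigma$ by $\pm1$, and put $J=\mathrm{diag}(\sigma)$. On the first $i-1$ vertices, $B(-\rho)=JB(\rho)J$ and $F(-\rho)=F(\rho)$. Hence $C_{pq}(-\rho)=\sigma_p\sigma_qC_{pq}(\rho)$ for $p,q<i$. Subtracting (\ref{eq:row}) at $-\rho$ from (\ref{eq:row}) at $\rho$ gives
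\[
\sum_{q\in N(i)\setminus\{p\}}(1-\sigma_p\sigma_q)\,C_{pq}(\rho)=0 .
\]
By positivity, all parents of $i$ have the same color. The coloring extends to $\calG_i$, and by induction to $\calG$.

(b) The distance-preserving case follows from Theorem~\ref{th:main}. If $n_{<i}$ is two or three, the linear equations (\ref{eq:row}) for $p\in N(i)$ have the unique solution $C_{pq}=\rho^2$. Finally, let $\calG$ be $K_{2,3}$-free. Distinct $p,q\in N(i)$ have the common neighbor $i$, which $\nu_{pq}$ does not count, so $\nu_{pq}\leq1$. Comparing coefficients of $\rho^2$ in (\ref{eq:row}) gives $\sum_{q\in N(i)\setminus\{p\}}\nu_{pq}=n_{<i}-1$. Thus every term equals one, (\ref{eq:local}) holds, and the ordering is distance-preserving.

(c) Take the vertices in the order
\[
v_1,\ u_1,u_2,u_3,\ v_2,\ p_1,l_1,l_1',q_1,\ p_2,l_2,l_2',q_2,\ z .
\]
The edges are given by the following parent sets, for $r=1,2,3$ and $h=1,2$:
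\begin{gather*}
N(u_r)=\{v_1\},\qquad N(v_2)=\{u_1,u_2,u_3\},\qquad N(p_h)=\{v_h\},\\
N(l_h)=N(l_h')=\{p_h\},\qquad N(q_h)=\{v_h,l_h,l_h'\},\qquad N(z)=\{p_1,q_1,p_2,q_2\}.
\end{gather*}
The first thirteen vertices are reachable, with $v_2$ replacing $v_1$ and $q_h$ replacing $p_h$. So the ordering of $\calG_{13}$ is exact.

Put $\alpha=3\rho^2/(1+2\rho^2)$. From (\ref{eq:off}), $C_{v_1v_2}=C_{p_hq_h}=\alpha$. For any $y<p_h$, the same recursion gives $C_{p_hy}=C_{q_hy}=\rho\,C_{v_hy}$. Applying this twice shows that each of $p_1,q_1$ has covariance $\rho^2\alpha$ with each of $p_2,q_2$. For every parent of $z$, the left side of (\ref{eq:row}) is therefore $\alpha+2\rho^2\alpha=3\rho^2$. So $C_{zp}=\rho$ for all $p\in N(z)$, and $C_{zz}=1$ by (\ref{eq:diag}). The ordering is calibrated, but it is not exact because $\alpha\neq\rho^2$. \qed

\subsection{Proof of Theorem \ref{th:bfs}}

Call $d_{1i}$ the level of $i$. In a bipartite graph with a breadth-first ordering, the parents of a vertex are its neighbors one level below.

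Suppose that the ordering is exact, and fix $\rho$. Then $\calG$ is bipartite by Theorem~\ref{th:cal}, and Theorem~\ref{th:lower} and Lemma~\ref{lem:tight} apply. By (\ref{eq:expand}), $\nu_{xy}=1$, which is (i). Suppose that (ii) fails, and assume by symmetry that $x>y$. The pair $\{x,y\}$ is tight and $v$ is adjacent to $y$. By Theorem~\ref{th:lower}, $d_{py}=3$ and $\{p,y\}$ is tight. But $y>p$, and the two parents $v$ and $q$ of $y$ are both at distance two from $p$. This contradicts Theorem~\ref{th:lower}.

Conversely, assume that $\calG$ is bipartite and that (i) and (ii) hold. A \emph{zigzag of height $h$} is a walk $x_0,\ldots,x_\ell$, with $\ell\geq1$, that alternates between levels $h$ and $h-1$, and in which $x_{s-1}$ and $x_{s+1}$ are distinct parents of some common vertex for every $0<s<\ell$. We show by induction on $h$ that vertices of level $h$ have variance one, and that
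\begin{equation}\label{eq:zig}
C_{x_0x_\ell}=\rho^\ell
\end{equation}
for every zigzag of height $h$. For $h=0$ this says only that $C_{11}=1$. For $h\geq1$ there are three cases.

\emph{Both ends are at level $h-1$.} For odd $s$, replace $x_s$ by the common parent $x_s'$ of $x_{s-1}$ and $x_{s+1}$, which exists by (i). We claim that the new walk is a zigzag of height $h-1$. The condition at odd $s$ is unchanged. At even $s$ with $0<s<\ell$, both $x'_{s-1}$ and $x'_{s+1}$ are parents of $x_s$. If they were equal, then $x_{s-2}$, $x_s$ and $x_{s+2}$ would have a common parent, contrary to (ii) with $x=x_{s-1}$ and $y=x_{s+1}$. The claim follows, and the induction hypothesis gives (\ref{eq:zig}).

\emph{One end is at each level.} Say $x_0$ is at level $h$. We have $C_{x_1x_\ell}=\rho^{\ell-1}$, by the first case if $\ell>1$ and by the induction hypothesis if $\ell=1$. For any other parent $p$ of $x_0$, the walk $p,x_0,\ldots,x_\ell$ is a zigzag, so $C_{px_\ell}=\rho^{\ell+1}$ by the first case. Now (\ref{eq:off}) and (\ref{eq:key}) give (\ref{eq:zig}). Taking $\ell=1$ and using (\ref{eq:diag}) shows that vertices of level $h$ have variance one.

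\emph{Both ends are at level $h$.} By the second case, $C_{x_1x_\ell}=\rho^{\ell-1}$ and $C_{x_1x_0}=\rho$. So $x_0=x_\ell$ would force $\ell=2$, whereas $x_0\neq x_2$ by definition. We may thus assume that $x_0>x_\ell$. The second case also gives $C_{px_\ell}=\rho^{\ell+1}$ for the parents $p\neq x_1$ of $x_0$, and (\ref{eq:zig}) follows as before.

Every edge is a zigzag, and so is $p,i,q$ for distinct $p,q\in N(i)$. Hence the ordering is exact. \qed

\subsection{Proof of Theorem \ref{th:median}}

In an exact ordering, a vertex with three or more parents enters a run by a swap, and shares all these neighbors with the vertex that it replaces. Consequently,
\begin{equation}\label{eq:two}
n_{<i}\leq2\ \text{ for all $i$ in any exact ordering of a $K_{2,3}$-free graph.}
\end{equation}

Median graphs are bipartite. They are also $K_{2,3}$-free, since two vertices with three common neighbors would both be medians of those three. So a calibrated ordering of a median graph is exact by Theorem~\ref{th:cal}. The last vertex of a cube would have at least three parents, and (\ref{eq:two}) shows that there is no cube.

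Conversely, take any breadth-first ordering of a cube-free median graph, and let $x,y$ be distinct parents of $z$. They have the same level and are at distance two, so the median of $1$, $x$ and $y$ is a common parent $v$. It is the only one, because $z$ is another common neighbor. This is (i) of Theorem~\ref{th:bfs}. If (ii) fails, let $o$ be a common parent of $p$, $v$ and $q$. By (i), $p\notin N(y)$ and $q\notin N(x)$. The vertices $z,p,q$ are at mutual distance two, so their median $t$ is adjacent to all three. It lies on the level of $x$ and $y$ and differs from both. The eight vertices $z,x,y,t,p,v,q,o$ then span a cube, a contradiction. So the ordering is exact.

Now consider a pixel map. If it has no holes, then all its bounded faces are $4$-cycles and all vertices off the outer face have degree at least four. A finite connected plane graph with these two properties is called a squaregraph, and every squaregraph is a cube-free median graph \citep[Proposition~9]{bce10}. The first part applies.

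Suppose instead that a pixel map has a calibrated ordering. It is exact by Theorem~\ref{th:cal}, so (\ref{eq:local}) holds. We claim that the $4$-cycles span the cycle space modulo two. Take a nonempty edge set with all degrees even, and let $i$ be its largest vertex. The set contains edges $ip$ and $iq$, where $p$ and $q$ have a common neighbor $j<i$. Adding the cycle $p,i,q,j$ lowers the degree of $i$ by two and involves no larger vertex. Repeating this empties the set, which proves the claim. The dimension of the cycle space is the number of bounded faces. Every $4$-cycle in $\mathbb Z^2$ bounds a unit square, which is a face. Hence all bounded faces are unit squares. \qed

\subsection{Proof of Theorem \ref{th:np}}

Membership in NP follows from the test in Theorem~\ref{th:main}, and the statement about calibrated orderings follows from Theorem~\ref{th:cal}. The hardness proof uses the following constraint, which resembles the coloring test of \citet{sieradski83} for two-dimensional complexes.

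\begin{lemma}\label{lem:wheel}
Take an exact ordering of a $K_{2,3}$-free graph and fix $\rho$. Let $\ell\geq3$, and let $c,s_1,\ldots,s_\ell,t_1,\ldots,t_\ell$ be distinct vertices with $c\sim s_r$ and $s_r\sim t_r\sim s_{r+1}$ for all $r$, with indices modulo $\ell$. Then at least two of the pairs $\{s_r,s_{r+1}\}$ are tight.
\end{lemma}

\begin{proof}
By (\ref{eq:two}), the largest of these vertices is some $t_r$, say $t_\ell$. Then $\{s_\ell,s_1\}$ is tight by Lemma~\ref{lem:tight}(i). Suppose that $\{s_r,s_{r+1}\}$ is not tight for any $r<\ell$. For such $r$, the largest vertex of the cycle $c,s_r,t_r,s_{r+1}$ must be $\max(s_r,s_{r+1})$, and its parent set is $\{c,t_r\}$. In particular, no $s_r$ with $1<r<\ell$ exceeds both $s_{r-1}$ and $s_{r+1}$.

Choose a tight pair $\{s_a,s_b\}$ with $1\leq a<b\leq\ell$ and $b-a$ minimal, so that $b-a\geq2$. The largest of $s_a,\ldots,s_b$ is at an end, and by symmetry we may take it to be $s_b$. Then $N(s_b)=\{c,t_{b-1}\}$. By Theorem~\ref{th:lower} and Lemma~\ref{lem:tight}(i), the set $\{s_a,c,t_{b-1}\}$ is tight. By Lemma~\ref{lem:tight}(iii), it lies in a tree of a run whose vertices are all smaller than $s_b$. This tree preserves distances, so it contains a common neighbor of $c$ and $t_{b-1}$. Their only common neighbors are $s_{b-1}$ and $s_b$. So the tree contains $s_{b-1}$, and $\{s_a,s_{b-1}\}$ is tight by Lemma~\ref{lem:tight}(ii). This contradicts minimality.
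\end{proof}

\emph{Construction.} We reduce from 3-SAT. We may assume that every clause has three literals and that no clause contains a variable together with its negation. We first build an auxiliary graph $H$, in which certain pairs of adjacent edges are called \emph{conflicts}.

For each clause, take a separate $4$-cycle $a_1a_2a_3a_4$. For $r=1,2,3$, the edge $a_ra_{r+1}$ represents the $r$th literal, and $a_r$ is its \emph{anchor}. For each pair of edges $e,e'$ representing complementary literals, with anchors $a,a'$, add a new vertex $y$ and the triangle with edges $f=ay$, $f'=a'y$ and $aa'$. Declare $\{e,f\}$ and $\{e',f'\}$ to be conflicts. Different literal edges have different anchors, so $H$ is simple.

The graph $\calG$ consists of the vertices of $H$, without the edges of $H$, together with
\begin{itemize}
\item a vertex $c$ adjacent to all vertices of $H$;
\item for each edge $e$ of $H$, a vertex $t_e$ adjacent to the two ends of $e$;
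\item for each conflict $\{e,f\}$, a vertex $z_{ef}$ adjacent to $t_e$ and $t_f$.
\end{itemize}
It is connected and bipartite, with $c$ and the $t_e$ on one side, and has polynomial size. The vertices $c$ and $t_e$ have two common neighbors. Two vertices $t_e,t_f$ share at most one vertex of $H$ and one vertex $z_{ef}$. Two vertices of $H$ share $c$ and at most one $t_e$. Each $z_{ef}$ has degree two. So $\calG$ is $K_{2,3}$-free.

\emph{An exact ordering gives a satisfying assignment.} Fix $\rho$, and let $M$ be the set of edges $ss'$ of $H$ for which $\{s,s'\}$ is tight in $\calG$. By Lemma~\ref{lem:wheel}, every cycle of $H$ contains at least two edges of $M$.

Next, $M$ contains no conflict. The two diagonals of a $4$-cycle of $\calG$ cannot both be tight, since its largest vertex has two parents adjacent to the opposite vertex. Hence $\{c,t_e\}$ is not tight when $e\in M$. Let $e=ss'$ and $f=ss''$ form a conflict, and apply Lemma~\ref{lem:wheel} with center $s$ and the surrounding cycle $c,s',t_e,z_{ef},t_f,s''$. At least one of $\{c,t_e\}$ and $\{c,t_f\}$ is tight, so $e$ and $f$ are not both in $M$.

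Each clause cycle has two edges in $M$, and hence a literal edge in $M$. If complementary literal edges $e,e'$ were both in $M$, then $f,f'\notin M$, and their triangle would have at most one edge in $M$. So the literals represented in $M$ are consistent, and making them true satisfies the formula.

\emph{A satisfying assignment gives an exact ordering.} Now let $M$ consist of the true literal edges, the edge $a_4a_1$ of each clause, and two edges of each added triangle. One of these two is $aa'$. The other is $f$ if $e$ represents a false literal, and $f'$ otherwise. Then $M$ contains no conflict. Each clause cycle loses at least two edges in $H-M$. The components of $H-M$ are therefore paths within clause cycles, possibly single vertices, with some of the vertices $y$ attached as leaves. Thus $H-M$ is a forest, and every edge of $M$ joins two different components.

List $c$ first. Then treat the components of $H-M$ one after another. In each, list a root and go through the edges in an order moving outward from it. For an edge $e=ss'$ with $s$ already listed, list $t_e$ and then $s'$. After all components, list the $t_e$ with $e\in M$, and finally the $z_{ef}$. Each root has the single parent $c$. For a forest edge as above, $N(t_e)=\{s\}$ and $N(s')=\{c,t_e\}$. For $e\in M$, the parents of $t_e$ are the ends of $e$. Lastly, $N(z_{ef})=\{t_e,t_f\}$.

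We check that every vertex is reachable. Let $s$ be a vertex of $H$, and consider a run whose current tree contains $c$ and which has used only vertices listed before the component of $s$. Grow the root of that component on $c$. For each edge $e$ on the forest path from the root to $s$, grow $t_e$, swap the near end of $e$ for its far end, and prune $t_e$. This attaches $s$ to $c$. We can also arrange that any chosen vertices $t_e$, with $e\notin M$ incident to $s$, end up as leaves on $s$. To do so, omit the last pruning if needed and grow the others in increasing order. This reaches all vertices of $H$ and all $t_e$ with $e\notin M$.

If $f\in M$, its ends lie in different components. We attach them to $c$ one after the other, with any chosen leaves, and swap $c$ for $t_f$. Finally, let $\{e,f\}$ be a conflict with common end $s$. At most one of $e,f$ is in $M$, so these constructions produce a tree containing the path $t_e,s,t_f$. Prune to this path and swap $s$ for $z_{ef}$. By Theorem~\ref{th:main}, the ordering is exact. \qed

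\subsection{Proof of Theorem \ref{th:tri}}

By (\ref{eq:expand}) and $C_{ii}=1+O(\rho^2)$, the correlation on an edge $ij$ is $\rho+\nu_{ij}\rho^2+O(\rho^3)$. A triangle is counted in $\nu_{ij}$ for exactly two of its edges, namely those at its largest vertex. So the $\nu_{ij}$ sum to $2n_\triangle$ over the edges.

For uniformity, let $\rho$ be complex with $|\rho|\leq1/(4\Delta)$. Then $|1+(n_{<i}-1)\rho^2|\geq15/16$, so the absolute row sums of $B$ are at most $4/15$ and $|1/\tau_i|\leq17/15$. Each $C_{ij}$ is therefore analytic on this disk and bounded by $(17/15)(15/11)^2<3$. Cauchy's estimates bound the remainders in terms of $\Delta$ alone. \qed

\subsection{Proof of Theorem \ref{th:explode}}

In a sweep, each vertex has at most one parent in each of the $m$ directions, so $n_{<x}\leq m$.

(a) The sum of weights $n\rho/\{1+(n-1)\rho^2\}$ increases with $n$, so it is at most $\lambda<1$ at every vertex. Also $1/\tau_x\leq1$. If $v$ is the largest variance, (\ref{eq:model}) gives $v\leq\lambda^2v+1$.

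(b) Call a maximal path $x,x+g_r,x+2g_r,\ldots$ in $V$ a line. Counting starting points shows that there are at most $\kappa L^{D-1}$ lines, where $\kappa=\sum_r\|g_r\|_1$. A line has one more vertex than it has edges, and each of its vertices has at most one parent on it. So exactly one of its vertices has no parent on it. With $R=\{x:n_{<x}=m\}$ and $Z=V\setminus R$, it follows that $|Z|\leq\kappa L^{D-1}$.

Define $P_{xy}=I(y\in N(x))/m$ for $x,y\in R$. The row sums of $P$ are at most one. So are the column sums, because a vertex of $R$ has at most $2m$ neighbors, of which $m$ are its parents. The non-negative vector $u=\one-P\one$ has total sum at most $2|Z|$, since each vertex of $Z$ is a parent of at most $2m$ vertices. Hence, for $h\geq1$,
\[
\one^\top(\one-P^h\one)=\sum_{s=0}^{h-1}\one^\top P^su\leq2h|Z| .
\]
Thus $(P^h\one)_x\geq1/2$ for all but at most $4h|Z|$ vertices of $R$. Take $h=\lfloor\delta L/(5\kappa)\rfloor$, which is positive for large $L$. These exceptional vertices, together with $Z$, number at most $5h|Z|\leq\delta L^D$.

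Let $x$ be any other vertex, and let $\tau$ be the common value of $\tau_y$ on $R$. Since $B$ is non-negative, $\{(I-B)^{-1}\}_{xy}\geq(B^h)_{xy}\geq\lambda^h(P^h)_{xy}$ for $y\in R$. By the Cauchy--Schwarz inequality,
\[
C_{xx}\ \geq\ \frac{\lambda^{2h}}{\tau}\sum_{y\in R}\{(P^h)_{xy}\}^2\ \geq\ \frac{\lambda^{2h}}{4\tau L^D}.
\]
As $\lambda>1$, the claim holds for any $0<\gamma<2\delta\log\lambda/(5\kappa)$. \qed

\end{document}
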